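# Regular dynamics need exactly N(N−1)/2 state variables to keep conditional regret bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many state variables a game dynamics with $N$ strategies needs in order to satisfy, against arbitrary opponents, the incentive constraints of correlated equilibrium. Among regular dynamics (compact state space, bounded speed, Lipschitz law of motion for completely mixed play), the least dimension that allows bounded conditional regret is $N(N-1)/2$. In lower dimension, worst-case conditional regret grows at least polynomially. It grows linearly if the dynamics is autonomous and completely mixed play always reacts to payoff differences. The threshold is attained by a dynamics on the rotation group which, when followed by all players, eliminates every strategy not used in correlated equilibrium. Time-reversible dynamics need dimension at least $(N-1)^2$, even for sublinear conditional regret.

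*JEL classification:* C72; C73

*Keywords:* Correlated equilibrium; Conditional regret; Replicator dynamics; Memory

## 1. Introduction

Under the replicator dynamics, from an interior initial condition, the cumulative regret for not having played a fixed strategy remains bounded, whatever the opponents do. Average play therefore approaches the Hannan set (see Hofbauer et al., 2009). Correlated equilibrium requires more: there should be no regret conditional on the strategy played. Here the replicator dynamics fails. Viossat (2007) showed that it may eliminate all strategies used in correlated equilibrium, and Viossat (2008) extended this to many other dynamics.

Several adaptive procedures do have no conditional regret (Foster and Vohra, 1997; Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2003; Blum and Mansour, 2007). They differ from evolutionary dynamics in size. With $N$ strategies, the state of the replicator dynamics consists of $N-1$ numbers, whereas the standard regret-based procedures keep one number for each of the $N(N-1)$ ordered pairs of strategies. It is natural to ask whether so many are needed, or whether a better revision rule, with a few auxiliary variables or even a few per strategy, would do.

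We answer this question for *regular* dynamics. These have a compact state space and bounded speed, and the law of motion of the mixed strategy is Lipschitz in the interior of the simplex. They may be nonlinear in payoffs and depend on time, and no monotonicity is assumed. Let $k=N(N-1)/2$.

First, every regular dynamics of dimension $m<k$ has worst-case conditional regret of order at least $T^{(k-m)/(3k-m)}$ at time $T$, from every initial state. If the dynamics is autonomous and completely mixed play moves whenever payoffs are unequal, this regret is of order $T$. An opponent can then keep average play away from the set of correlated equilibria.

Second, dimension $k$ suffices. We construct a regular dynamics whose state is a rotation matrix and whose conditional regrets never exceed $2\sqrt2$. It has half as many degrees of freedom as the matrix of regrets, and computes no fixed point. If all players follow it, then in every finite game, all strategies not used in correlated equilibrium are eliminated.

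The contrast between regret and conditional regret, on which Viossat (2007) concludes, thus has an exact measure. Among regular dynamics, bounding the first takes $N-1$ dimensions and bounding the second takes $N(N-1)/2$.

Third, the replicator dynamics is reversible: changing the sign of payoffs reverses time. We show that a reversible dynamics with sublinear conditional regret has dimension at least $(N-1)^2$, without any compactness assumption. All our lower bounds concern guarantees against arbitrary opponents, rather than self-play.

The main lower bound uses two known ideas. One is to read weights on incentive constraints as transition rates of a Markov chain (Hart and Schmeidler, 1989; Nau and McCardle, 1990). The other is to exploit a learner by small loops, which Soleymani et al. (2026) use to characterize the deviations against which a given mirror descent has no regret. What we add is a convexity and counting argument that applies to arbitrary hidden states. Memory bounds, in bits, have been studied for unconditional regret (Srinivas et al., 2022). We know of no earlier quadratic lower bound on the dimension needed for conditional regret.

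Sections 2 and 3 give definitions and recall known facts. Section 4 presents the rotation dynamics. Sections 5 and 6 prove the matching lower bound. Section 7 treats reversible dynamics, and Section 8 discusses extensions and limits.

## 2. Notations and basic definitions

A player, or a population, has pure strategy set $I=\{1,\dots,N\}$, with $N\ge2$. Let $S_N$ be the simplex, $e_1,\dots,e_N$ its vertices, $\mathbf 1=(1,\dots,1)^\top$, and $H=\{y\in\mathbb R^N: y\cdot\mathbf 1=0\}$. Throughout, $k=N(N-1)/2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

At time $t$, the player uses $x(t)\in S_N$ and strategy $i$ earns $\pi_i(t)$. A *payoff path* is a piecewise continuous function $\pi(\cdot)$ with values in $[-1,1]^N$. Define the bilinear map $r$ and the vector $R(T)$ of *conditional regrets* by

$$r(x,\pi)=\big(x_i(\pi_j-\pi_i)\big)_{i\ne j}\in\mathbb R^{2k},\qquad R(T)=\int_0^T r(x(t),\pi(t))\,dt.$$

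The unconditional regret for strategy $j$ is $\sum_{i\neq j}R_{ij}(T)$.

In a finite game, let $\mu(t)$ be the product of the players' mixed strategies and $\bar\mu(T)=\frac1T\int_0^T\mu(t)\,dt$. Then $R_{ij}(T)/T$ is the player's gain, under $\bar\mu(T)$, from playing $j$ whenever told to play $i$. A *correlated equilibrium* is a distribution under which no such gain is positive, for any player. A strategy is *used in correlated equilibrium* if it has positive probability in some correlated equilibrium. It is *eliminated* if its frequency tends to zero.

All payoff paths arise in a single two-player game. Let player 2 choose the payoff vector of player 1 in $\{-1,1\}^N$, and be indifferent between outcomes. In this game, $\bar\mu(T)$ approaches the set of correlated equilibria if and only if $\limsup R_{ij}(T)/T\le0$ for all $i\ne j$.

A *dynamics* consists of a state space $Z$ in some Euclidean space and rules

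$$\dot z\in V(t,z,\pi(t)),\qquad x=g(z)\in S_N. \tag{1}$$

We assume that, from every time and state and for every payoff path, (1) has an absolutely continuous solution in $Z$ defined at all later times. Uniqueness is not required. For $\eta>0$, let $Z_\eta=\{z\in Z: g_i(z)\ge\eta\text{ for all }i\}$.

**Definition.** The dynamics is *regular, of dimension at most $m$*, if:

(a) $Z$ is compact and can be covered by $O(\delta^{-m})$ balls of radius $\delta$, for $0<\delta<1$;

(b) $V$ is bounded and $g$ is Lipschitz;

(c) while $x$ is in the interior of $S_N$, solutions satisfy $\dot x=F(t,z,\pi(t))$ almost everywhere, for a function $F$ with values in $H$ such that $F(\cdot,\cdot,\pi)$ is Lipschitz on $\mathbb R_+\times Z_\eta$ for each $\pi$ and $\eta$.

It is *responsive* if, in addition, $V$ and $F$ do not depend on $t$, and $F(z,\pi)\ne0$ whenever $g(z)$ is interior and $\pi$ is not a multiple of $\mathbf 1$.

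Condition (a) holds for compact subsets of $m$-dimensional smooth manifolds. The replicator, Smith, Brown–von Neumann–Nash and projection dynamics are regular and responsive, with $Z=S_N$ and $m=N-1$.

**Definition.** Given an initial state, the *worst-case conditional regret* $\rho(T)$ is the supremum of $\max_{i\ne j}R_{ij}(T)$ over all payoff paths and solutions.

Zero payoffs add no regret, so $\rho$ is nonnegative and nondecreasing.

## 3. A reminder on regret

Under the replicator dynamics $\dot x_j=x_j(\pi_j-x\cdot\pi)$, the unconditional regret for $j$ is $\ln(x_j(T)/x_j(0))$. From an interior initial state, it is bounded above.

No regular dynamics of dimension $m<N-1$ achieves this. Indeed, the compact set $g(Z)$ then has zero volume in $S_N$, so it misses some $p\in S_N$. An opponent who resets $\pi$ to $p-x$ at short intervals keeps $(p-x)\cdot\pi$ above a positive constant. The threshold for unconditional regret is therefore $N-1$.

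We turn to conditional regret. For weights $q=(q_{ij})_{i\ne j}\in\mathbb R^{2k}$, define $A_q:\mathbb R^N\to H$ by

$$A_qx=\sum_{i\ne j}q_{ij}x_i(e_j-e_i),\qquad\text{so that}\qquad q\cdot r(x,\pi)=\pi\cdot A_qx. \tag{2}$$

For each $i$, the vectors $e_j-e_i$, $j\neq i$, form a basis of $H$. Hence $q\mapsto A_q$ is an isomorphism onto the space of linear maps from $\mathbb R^N$ to $H$. If all weights are positive, they are the rates of an irreducible Markov chain. The kernel of $A_q$ is then spanned by the stationary distribution $p(q)$, which is interior.

Let $Q=[1,2]^{2k}$. By compactness, we may fix $\eta>0$ such that

$$q\in Q,\quad x\in S_N,\quad |A_qx|\le\eta\quad\Longrightarrow\quad x_i\ge\eta\ \text{ for all } i. \tag{3}$$

The classical way to control conditional regret is to take $R$ itself as the state and to play $x=p(q)$, with $q_{ij}=\exp(R_{ij})$. This is a continuous-time version of the potential-based procedures of Hart and Mas-Colell (2001) and Cesa-Bianchi and Lugosi (2003). By (2),

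$$\frac{d}{dt}\sum_{i\ne j}\exp(R_{ij})=\pi\cdot A_q\,p(q)=0. \tag{4}$$

So the regrets are bounded above, and the state moves on an unbounded hypersurface of dimension $N^2-N-1$.

## 4. A dynamics on the rotation group

Let the state be a matrix $\Omega$ in the rotation group $SO(N)$, a compact manifold of dimension $k$. Let $\xi=\Omega\mathbf 1$ be its vector of row sums, and play

$$x_i=|\xi_i|/|\xi|_1,\qquad\text{where }|\xi|_1=\sum_l|\xi_l|\ge\sqrt N.$$

Let $h_j=\max_l\pi_l-\pi_j\geq 0$ be the current shortfall of strategy $j$. The *rotation dynamics* is

$$\dot\Omega=\Omega K,\qquad K=\frac{\mathbf 1w^\top-w\mathbf 1^\top}{|\xi|_1},\qquad w_j=s_jh_j. \tag{5}$$

Here $s_j$ is the sign of $\xi_j$ if $\xi_j\ne0$, and any number in $[-1,1]$ if $\xi_j=0$.

The right-hand side is upper semicontinuous with compact convex values, so solutions exist (Aubin and Cellina, 1984, Chapter 2). This remains true when payoffs depend continuously on the players' states, as they do in a game. Since $K$ is skew-symmetric, solutions stay in $SO(N)$ and are defined for all $t\ge0$.

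Equation (5) has the form of the equation of a rolling ball, familiar in control theory (Jurdjevic, 1993). The use of signs resembles reductions from constrained to unconstrained learning (Cutkosky and Orabona, 2018).

**Proposition 1.** *The rotation dynamics is regular, responsive and of dimension $k$. Along every solution, and for payoffs of any size, $R_{ij}(T)\le2\sqrt2$ for all $T$ and all $i\ne j$.*

**Proof.** We have $\dot\Omega_{ij}=(\xi_iw_j-(\Omega w)_i)/|\xi|_1$. Since $\xi_is_i=|\xi_i|$, $\xi_is_j\le|\xi_i|$ and $h_j\ge0$,

$$\frac d{dt}(\Omega_{ii}-\Omega_{ij})=\frac{\xi_i(s_ih_i-s_jh_j)}{|\xi|_1}\ge x_i(h_i-h_j)=x_i(\pi_j-\pi_i). \tag{6}$$

The rows of $\Omega$ are unit vectors, so $|\Omega_{ii}-\Omega_{ij}|\le\sqrt2$. Integrating (6) gives the bound.

Conditions (a) and (b) are clear. The set $Z_\eta$ splits into finitely many disjoint compact pieces according to the signs of $\xi$. Near each piece, $\dot x$ is a smooth function of $\Omega$. This gives (c).

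Finally, let $x$ be interior. As $|\xi|$ is constant, $\dot x=0$ implies $\dot\xi=0$. Now $\dot\xi=\Omega((w\cdot\mathbf 1)\mathbf 1-Nw)/|\xi|_1$, which vanishes only if all $w_j$ are equal. Since some $h_j$ is zero and all signs are $\pm1$, this requires $h=0$. So the dynamics is responsive. □

**Proposition 2.** *Suppose that all players of a finite game follow the rotation dynamics, or that a single population follows it in a symmetric two-player game. Then, along every solution:*

*(i) $\bar\mu(T)$ is within $O(1/T)$ of the set of correlated equilibria;*

*(ii) every strategy not used in correlated equilibrium is eliminated;*

*(iii) in the single-population case, if $p\otimes p$ is the unique correlated equilibrium, then $x(t)\to p$.*

**Proof.** The distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation (Hoffman, 1952). With Proposition 1, this gives (i).

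It follows that $\int_0^T\varphi(\mu(t))\,dt$ is bounded for every linear function $\varphi$ that vanishes on all correlated equilibria. Since $\mu(t)$ is Lipschitz in $t$, we get $\varphi(\mu(t))\to0$ if $\varphi(\mu(t))$ is always nonnegative. For (ii), let $\varphi$ be the marginal probability of the strategy. For (iii), let $\varphi(\mu)=\sum_{i,j}\mu(i,j)(e_i-p)\cdot(e_j-p)$, so that $\varphi(x\otimes x)=|x-p|^2$. □

In particular, consider the $4\times4$ games in which Viossat (2007) showed that the replicator dynamics may eliminate the equilibrium strategy. Under (5), the population converges to that strategy from every initial state.

## 5. Decomposition of the regret

In this section and the next, fix a regular dynamics of dimension at most $m$. The letters $C$ and $c$ denote positive constants, which may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $N$ and on the dynamics.

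Fix an orthonormal basis $b_1,\dots,b_{N-1}$ of $H$. When $g(z)$ is interior, define the *sensitivity* $M=M(t,z)$ as the linear map from $H$ to $H$ with

$$Mb_a=\tfrac12\big[F(t,z,b_a)-F(t,z,-b_a)\big].$$

It is Lipschitz in $z$ on $Z_\eta$, uniformly in $t$.

A *staircase* is a piecewise constant payoff path on an interval $[0,\tau]$, with values in $\{0,\pm b_1,\dots,\pm b_{N-1}\}$. We write $y(u)=\int_0^u\pi$. Comparing a staircase with its opposite cancels the effect of any nonlinearity of $F$ in payoffs.

**Lemma 5.1.** *Let the state at time $t$ be $z\in Z_\eta$, and let $x=g(z)$. Let $\pi$ be a staircase of sufficiently small duration $\tau$. Let $R^+$ and $R^-$ be the regrets accumulated during $[t,t+\tau]$ along any solutions driven by $\pi$ and $-\pi$, respectively. Then*

$$R^++R^-=2\int_0^\tau r(My(u),\pi(u))\,du+O(\tau^3), \tag{7}$$

$$R^+-R^-=2r(x,y(\tau))+O(\tau^2). \tag{8}$$

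**Proof.** Let $x^\pm(u)$ be the strategies played at time $t+u$. By (b), both solutions stay within $O(\tau)$ of $z$, hence in $Z_{\eta/2}$. By (c),

$$x^\pm(u)=x+\int_0^uF(t,z,\pm\pi(u'))\,du'+O(\tau^2).$$

Thus $x^+-x^-=2My+O(\tau^2)$. By (b) again, $x^++x^-=2x+O(\tau)$. Since $R^\pm=\pm\int_0^\tau r(x^\pm,\pi)\,du$, the result follows by bilinearity. □

Given $q$, let $B=A_qM$, a linear map from $H$ to $H$. By (2), the scalar product of $q$ with the integral in (7) is

$$J=\int_0^\tau\dot y\cdot By\,du=\tfrac12\,y(\tau)\cdot By(\tau)+\tfrac12\int_0^\tau\dot y\cdot(B-B^\top)y\,du. \tag{9}$$

The *square* of side $\delta$ is the staircase that takes the values $b_a,b_{a'},-b_a,-b_{a'}$ in turn, each for a time $\delta$. For this path,

$$J=\delta^2\,b_{a'}\cdot(B-B^\top)b_a. \tag{10}$$

Exchanging $a$ and $a'$ changes the sign of (10).

These formulas explain the threshold. At a state from which the opponent cannot increase $q\cdot R$, we must have $A_qx=0$ and $B=B^\top$. If $M$ is invertible, these are $(N-1)+\binom{N-1}2=k$ independent linear conditions on $q$. A family of states of dimension less than $k$ can therefore protect only a negligible set of weights. The next lemma makes this quantitative.

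**Lemma 5.2.** *Fix $t\geq 0$, $0<\delta<1$ and $\lambda\ge1$. Consider the weights $q\in Q$ for which some $z\in Z_\eta$ has an invertible sensitivity $M=M(t,z)$ and satisfies*

$$|A_qg(z)|\le\delta,\qquad\|A_qM-(A_qM)^\top\|\le\delta,\qquad\|M^{-1}\|\le\lambda.$$

*These weights are contained in a set of volume at most $C\lambda^k\delta^{k-m}$.*

**Proof.** Cover $Z$ by $C\delta^{-m}$ balls of radius $\delta$. In each ball containing a state as in the statement, fix one such state, with strategy $x_0$ and sensitivity $M_0$. Define the linear map

$$\Psi(q)=\big(A_qx_0,\ A_qM_0-(A_qM_0)^\top\big).$$

Since $g$ and $M$ are Lipschitz on $Z_\eta$, every $q$ associated with a state in this ball satisfies $|\Psi(q)|\le C\delta$.

The map $\Psi$ takes values in the product of $H$ and the space of skew-symmetric maps of $H$, which has dimension $k$. It has a linear right inverse of norm at most $C\lambda$. Indeed, $\mathbb R^N=\mathbb Rx_0\oplus H$, with projections bounded uniformly in $x_0\in S_N$. Given $(v,S)$, we may therefore define $q$ by $A_qx_0=v$ and $A_q|_H=\frac12SM_0^{-1}$.

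Hence the weights associated with the ball lie within $C\lambda\delta$ of $\ker\Psi$, a subspace of codimension $k$. The points of $Q$ within this distance have volume at most $C(\lambda\delta)^k$. Summing over the balls concludes the proof. □

## 6. Main result

**Theorem.** *Consider a regular dynamics of dimension at most $m$, where $m<k=N(N-1)/2$, and any initial state.*

*(i) There is $c>0$ such that $\rho(T)\ge c\,T^{(k-m)/(3k-m)}$ for all large $T$.*

*(ii) If the dynamics is responsive, there are $c>0$, a payoff path and a solution such that $\max_{i\ne j}R_{ij}(T)\ge cT$ for all large $T$.*

*Together with Proposition 1, this shows that $N(N-1)/2$ is the least dimension of a regular dynamics with bounded worst-case conditional regret. It is also the least dimension of a responsive regular dynamics with sublinear conditional regret.*

**Proof of (i).** Let $\sigma_t(q)$ be the supremum of $q\cdot R(t)$ over all payoff paths and solutions from the initial state. It is convex in $q$ and nondecreasing in $t$. Fix a large $T$ and put

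$$\Lambda=1+\rho(T),\qquad\delta=\sqrt{\Lambda/T},\qquad\tau=4N\delta,\qquad\theta=c_1\delta/\Lambda.$$

We will choose first $c_1\in\,]0,1[$ and then $c_0>0$, both small. The constants in Steps 1 and 2 do not depend on them.

If $\Lambda\delta\ge c_0$, then $\Lambda^3\ge c_0^2T$. This proves the claim, because the exponent in (i) is at most $1/3$. So assume $\Lambda\delta<c_0$. In particular, $\theta\le\delta<c_0$. Note also that

$$0\le\sigma_t(q)\le C\Lambda\qquad\text{for }t\le T,\ q\in[0,3]^{2k}. \tag{11}$$

*Step 1: choice of a time and of a set of weights.* The interval $[0,T]$ contains at least $T/(2\tau)$ consecutive intervals of length $\tau$. By (11), one of them, say $[t,t+\tau]$, satisfies

$$\int_Q(\sigma_{t+\tau}-\sigma_t)\,dq\le C\Lambda\tau/T\le C\delta^3.$$

Write $\sigma=\sigma_{t+\tau}$, let $E_{ij}$ be the coordinate vectors of $\mathbb R^{2k}$, and set

$$D_{ij}(q)=\sigma(q+\theta E_{ij})+\sigma(q-\theta E_{ij})-2\sigma(q)\ge0.$$

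Let $f$ be $\sigma$ as a function of $q_{ij}$ alone, the other coordinates being fixed in $[1,2]$. By convexity and (11), $f$ is $C\Lambda$-Lipschitz on $[\frac12,\frac52]$. Hence

$$\int_1^2D_{ij}\,dq_{ij}=\Big(\int_2^{2+\theta}-\int_1^{1+\theta}\Big)\big[f(u)-f(u-\theta)\big]\,du\le C\Lambda\theta^2.$$

By Markov's inequality, there is a set $G\subset Q$ of volume at least $1/2$ on which

$$\sigma(q)-\sigma_t(q)\le C\delta^3\qquad\text{and}\qquad D_{ij}(q)\le C\Lambda\theta^2\ \text{ for all }i\ne j. \tag{12}$$

*Step 2: approximate stationarity and symmetry.* Fix $q\in G$. Choose a payoff path and a solution up to time $t$ whose regret vector $R$ satisfies $q\cdot R\ge\sigma_t(q)-\delta^3$. Let $z$ be the state reached and $x=g(z)$. By (12),

$$q\cdot R\ge\sigma(q)-C\delta^3. \tag{13}$$

So no continuation of duration $\tau$ increases $q\cdot R$ by more than $C\delta^3$.

The constant payoff $\pm b_a$ increases it by $\pm\tau\,b_a\cdot A_qx+O(\tau^2)$. Therefore

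$$|A_qx|\le C\delta. \tag{14}$$

For $c_0$ small, (3) gives $z\in Z_\eta$. Let $M=M(t,z)$ and $B=A_qM$.

Now continue with a square of side $\delta$ followed by zero payoffs, or with the opposite path. Adding the two gains and using (7) and (10), we obtain $\delta^2\,b_{a'}\cdot(B-B^\top)b_a\le C\delta^3$ for all $a\neq a'$. Hence

$$\|B-B^\top\|\le C\delta. \tag{15}$$

*Step 3: the sensitivity is not too small.* Let $v\in H$ be a unit vector. Choose $i,j$ with $v_j-v_i\ge1/\sqrt N$. Then $r_{ij}(x,v)\ge\kappa$, where $\kappa=\eta/\sqrt N$.

Take a staircase of duration $\tau$ with $y(\tau)=\delta v$, and let $R^\pm$ be as in Lemma 5.1. By definition of $\sigma$,

$$\sigma(q\pm\theta E_{ij})\ge(q\pm\theta E_{ij})\cdot(R+R^\pm).$$

Adding these two inequalities and using (13) gives

$$D_{ij}(q)+C\delta^3\ge q\cdot(R^++R^-)+\theta\,(R^+_{ij}-R^-_{ij}).$$

By (7), (9) and (15), the first term on the right is $\delta^2\,v\cdot Bv+O(\delta^3)$. By (8) and $\theta\le\delta$, the second is at least $2\kappa\theta\delta-C\delta^3$. Using (12) and the value of $\theta$, we get

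$$v\cdot Bv\le\frac1\Lambda\big(Cc_1^2-2\kappa c_1+C\Lambda\delta\big),$$

with $C$ independent of $c_0$ and $c_1$. Choose $c_1$ so that $Cc_1\le\kappa$, and then $c_0$ so that $Cc_0\le\kappa c_1/2$. Then $v\cdot A_qMv\le-\kappa c_1/(2\Lambda)$ for every unit vector $v\in H$. Since $A_q$ is bounded on $Q$, the map $M$ is invertible and

$$\|M^{-1}\|\le C\Lambda. \tag{16}$$

*Step 4: counting.* By (14), (15) and (16), Lemma 5.2 applies to all $q\in G$, with $C\delta$ and $C\Lambda$ in place of $\delta$ and $\lambda$. Therefore

$$\tfrac12\le C\Lambda^k\delta^{k-m}=C\Lambda^{(3k-m)/2}\,T^{-(k-m)/2}.$$

This proves (i). □

**Proof of (ii).** Let $q\in Q$ and let $g(z)$ be interior. For a piecewise constant payoff path on a bounded interval, define

$$X(u)=\int_0^uF(z,\pi(u'))\,du',\qquad\Gamma(\pi)=\int\pi(u)\cdot A_qX(u)\,du,$$

with $z$ held fixed. Say that $z$ *protects* $q$ if $A_qg(z)=0$ and $\Gamma(\pi)\le0$ for all such paths. By (3), the first condition implies $z\in Z_\eta$.

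*Step 1: if $z$ protects $q$, then $A_qM$ is symmetric and $M$ is invertible.* For a staircase, $\Gamma(\pi)+\Gamma(-\pi)=2J$. So symmetry follows from (10).

We claim that every piecewise constant path with $\int\pi=0$ ends with $X=0$. Call the final value $X_1$. Compress the path in time by a factor $n$ and repeat it $n$ times. The final value is still $X_1$. During each copy, $\pi$ has integral zero and $X$ varies by $O(1/n)$, so the copy contributes $O(1/n^2)$ to $\Gamma$. (Here constants may depend on the path.) Now append the constant payoff $\pm b_a$ for a time $\varepsilon$. The resulting path has

$$\Gamma=O(1/n)\pm\varepsilon\,b_a\cdot A_qX_1+O(\varepsilon^2)\le0.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ gives $A_qX_1=0$. Since $X_1\in H$ and $\ker A_q=\mathbb R\,p(q)$, the claim follows.

Applied to $b_a$ followed by $-b_a$, the claim gives $F(z,\pm b_a)=\pm Mb_a$. Next let $v\in H$ be a unit vector. Apply the claim to the constant payoff $v$ for one unit of time, followed by a staircase with nonzero values and integral $-v$. This gives $Mv=F(z,v)$, which is nonzero by responsiveness.

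*Step 2: some weight is unprotected.* Fix an integer $\lambda\geq 1$ and let $\delta\to0$ in Lemma 5.2. Since $m<k$, the weights protected by a state with $\|M^{-1}\|\le\lambda$ form a null set. Taking the union over $\lambda$, we find $q\in Q$ protected by no state.

*Step 3: exploiting this weight.* Let $z\in Z$. We show that some payoff path of finite duration increases $q\cdot R$ by a fixed positive amount along all solutions starting near $z$.

If $A_qg(z)\ne0$, a suitable constant payoff $\pm b_a$ for a short time does so. Otherwise, some path $\pi$ has $\Gamma(\pi)>0$. Run the compressed path $\pi(\cdot/\varepsilon)$ from any state within $\varepsilon^2$ of $z$. By (b) and (c), the strategy played after a time $\varepsilon u$ is $g(z)+\varepsilon X(u)+O(\varepsilon^2)$. By (2), the gain is $\varepsilon^2\Gamma(\pi)+O(\varepsilon^3)$, which is positive for small $\varepsilon$.

By compactness, finitely many of these neighborhoods cover $Z$. Let the opponent repeatedly use the path attached to a neighborhood containing the current state. Each round takes bounded time and gains at least a fixed positive amount. Hence $q\cdot R(T)\ge cT-C$ for all $T$. As the weights are positive, (ii) follows. □

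## 7. Reversible dynamics

We now drop regularity. Call a dynamics *reversible* if:

- its state space is a smooth manifold, not necessarily compact, and $g$ is continuous;
- it has the form $\dot z=V(z,\pi)$, with $V$ locally Lipschitz and solutions defined for all $t\ge0$;
- $V(z,-\pi)=-V(z,\pi)$.

The last condition holds whenever $V$ is linear in payoffs. Examples are the replicator dynamics, its versions with several subpopulations or hidden types, and the regret-based dynamics (4).

**Proposition 3.** *Suppose that, from some initial state, a reversible dynamics satisfies $\limsup R_{ij}(T)/T\le0$ for every payoff path and all $i\ne j$. Then its state space has dimension at least $(N-1)^2$.*

**Proof.** A payoff path on $[0,T]$ is undone by its *reversal* $-\pi(T-\cdot)$, which retraces the solution and has the opposite regret vector. This has two consequences.

First, two paths leading from the initial state to the same state have the same regrets. Otherwise, one of them followed by the reversal of the other would be a loop with a positive regret, and could be repeated forever.

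Second, $\rho(T)=o(T)$. Otherwise, there are $\gamma>0$, a pair $(i,j)$ and paths of lengths $T_n\ge2\sum_{l<n}T_l$ with $R_{ij}\ge\gamma T_n$. Playing each in turn, followed by its reversal, would give $\limsup R_{ij}(T)/T\ge\gamma/2$.

Now let $a=(a_{ij})$ range over the cube $[-1,1]^{(N-1)^2}$, indexed by the pairs with $j\notin\{i,i+1\}$. Fix $0<\varepsilon<1$. Consider $N$ successive phases, each of length $T$, with the following constant payoffs in phase $i$:

$$\pi^i_i=0,\qquad\pi^i_{i+1}=-\varepsilon\ \ (\text{if }i<N),\qquad\pi^i_j=-3|i-j|+a_{ij}\ \text{ otherwise}.$$

Payoffs and regrets are measured here in units of $1/(3N)$, so that this is a payoff path. Let $f_{ij}$ be the average of $x_j$ during phase $i$. The estimates below hold as $T\to\infty$, uniformly in $a$.

For $j>i$, we have $f_{ij}=o(1)$, by induction on $i$. Indeed, the earlier phases contribute $o(T)$ to $R_{ji}$, phase $i$ contributes at least $\varepsilon f_{ij}T$, and the total is at most $\rho(NT)=o(T)$.

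For $j<i$, consider $R_{j,j+1}$ at the end of phase $i$. The phases before $j$ contribute $o(T)$, and phase $j$ contributes at least $-\varepsilon T$. Each phase $l>j$ contributes at least $f_{lj}T$, because $\pi^l_{j+1}-\pi^l_j\ge1$. Hence $f_{ij}\le\varepsilon+o(1)$.

It follows that

$$R_{ij}(NT)/T=\sum_lf_{li}\,(\pi^l_j-\pi^l_i)=\pi^i_j+O(\varepsilon)+o(1).$$

For $\varepsilon$ small and then $T$ large, $R_{ij}(NT)/T+3|i-j|$ is thus within $1/2$ of $a_{ij}$ for all $j\notin\{i,i+1\}$. So parameters on opposite faces of the cube give different regrets, hence different final states.

The final state is continuous in $a$, so opposite faces have disjoint compact images. If the state space has dimension $m$, the image of the cube has arbitrarily fine finite closed covers in which no point lies in more than $m+1$ sets. Pulling back a fine one gives a cover of the cube in which no set meets two opposite faces. By Lebesgue's covering theorem (Hurewicz and Wallman, 1941, Chapter IV), in any such cover of an $n$-cube, some point lies in at least $n+1$ sets. Hence $m\ge(N-1)^2$. □

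In view of (4), the least dimension for reversible dynamics lies between $(N-1)^2$ and $N^2-N-1$. For large $N$, reversibility thus roughly doubles the number of variables needed.

## 8. Discussion

Among regular dynamics, bounded conditional regret requires $(N-1)(N-2)/2$ dimensions beyond those of the mixed strategy, and no more. This is the number of independent signed areas that a loop of cumulative payoffs can enclose. Some remarks follow.

(1) Compactness is not what makes the lower bound quadratic. Let $Z=\mathbb R^m$, and keep (b) and (c). The states reachable by time $T$ lie in a ball of radius $O(T)$, so the bound in Lemma 5.2 is multiplied by $O(T^m)$. The rest of the proof of part (i) is unchanged. For $m<k/3$, it gives $\rho(T)\ge cT^{(k-3m)/(3k-m)}$. Bounded conditional regret thus still requires $m\ge N(N-1)/6$.

(2) The rotation dynamics has a discrete-time version, $\Omega_{t+1}=\Omega_t\exp(\beta K_t)$. For payoffs in $[-1,1]$, we have $\|K_t\|\le2\sqrt N$, so $\|\exp(\beta K_t)-\mathrm{Id}-\beta K_t\|\le2N\beta^2$. The computation (6) then gives $R_{ij}(T)\le2\sqrt2\,(1/\beta+N\beta T)$. For $\beta=(NT)^{-1/2}$, this bound is $4\sqrt{2NT}$. Greenwald et al. (2008) also avoid computing stationary distributions, by using power iteration.

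(3) Our results concern exact convergence. For a fixed tolerance $\varepsilon$, the procedures of Dagan et al. (2024) and Peng and Rubinstein (2024) combine $O(1/\varepsilon)$ copies of a procedure with no unconditional regret. They therefore store only $O(N/\varepsilon)$ numbers. There is no conflict, since the constant in part (ii) depends on the dynamics.

(4) Like the projection dynamics, the rotation dynamics is discontinuous on the boundary of the simplex. We do not know whether dimension $k$ can be attained by a differential equation that is Lipschitz everywhere. Nor do we know whether responsiveness can be dropped in part (ii), or the exact threshold for reversible dynamics.

(5) The lower bounds let the opponents play arbitrarily. They do not exclude dynamics of lower dimension that approach correlated equilibria only when all players follow the same rule.

## References

Aubin, J.-P., Cellina, A., 1984. Differential Inclusions. Springer, Berlin.

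Blum, A., Mansour, Y., 2007. From external to internal regret. J. Mach. Learn. Res. 8, 1307–1324.

Cesa-Bianchi, N., Lugosi, G., 2003. Potential-based algorithms in on-line prediction and game theory. Mach. Learn. 51, 239–261.

Cutkosky, A., Orabona, F., 2018. Black-box reductions for parameter-free online learning in Banach spaces. In: Proceedings of COLT.

Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., 2024. From external to swap regret 2.0: An efficient reduction for large action spaces. In: Proceedings of STOC.

Foster, D., Vohra, R., 1997. Calibrated learning and correlated equilibrium. Games Econ. Behav. 21, 40–55.

Greenwald, A., Li, Z., Schudy, W., 2008. More efficient internal-regret-minimizing algorithms. In: Proceedings of COLT.

Hart, S., Mas-Colell, A., 2000. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 1127–1150.

Hart, S., Mas-Colell, A., 2001. A general class of adaptive strategies. J. Econ. Theory 98, 26–54.

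Hart, S., Schmeidler, D., 1989. Existence of correlated equilibria. Math. Oper. Res. 14, 18–25.

Hofbauer, J., Sorin, S., Viossat, Y., 2009. Time average replicator and best-reply dynamics. Math. Oper. Res. 34, 263–269.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265.

Hurewicz, W., Wallman, H., 1941. Dimension Theory. Princeton Univ. Press.

Jurdjevic, V., 1993. The geometry of the plate-ball problem. Arch. Ration. Mech. Anal. 124, 305–328.

Nau, R.F., McCardle, K.F., 1990. Coherent behavior in noncooperative games. J. Econ. Theory 50, 424–444.

Peng, B., Rubinstein, A., 2024. Fast swap regret minimization and applications to approximate correlated equilibria. In: Proceedings of STOC.

Soleymani, A., Farina, G., Jaillet, P., 2026. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

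Srinivas, V., Woodruff, D.P., Xu, Z., Zhou, S., 2022. Memory bounds for the experts problem. In: Proceedings of STOC.

Viossat, Y., 2007. The replicator dynamics does not lead to correlated equilibria. Games Econ. Behav. 59, 397–407.

Viossat, Y., 2008. Evolutionary dynamics may eliminate all strategies used in correlated equilibrium. Math. Soc. Sci. 56, 27–43.
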